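# How Far Can Scheduling Speed Up Local Averaging? A Barrier on Rings and Exact Consensus on Dyadic Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang's asynchronous SGD approaches consensus by averaging randomly selected neighborhoods, and its analysis rests on a spectral quantity $\gamma$. Random selection reaches accuracy $\epsilon$ in $O(\gamma^{-1}\log(1/\epsilon))$ averaging steps. This paper asks how much can be saved by choosing the order of these steps. Only the averaging steps are studied, in exact arithmetic.

On ring lattices, we prove that no order improves the asymptotic rate by more than a constant factor. In two dimensions, the logarithm can disappear. We construct 7-regular graphs on which a fixed order reaches exact consensus in $O(1/\gamma)$ steps, which is optimal. The construction comes from a tight result for ordinary pairwise gossip on grids and tori of side $n$ and fixed dimension $D\ge2$. The shortest schedule has length $\Theta(n^{D+2})$ if $n$ is a power of two, even for $\epsilon=0$, and $\Theta(n^{D+2}+\log(1/\epsilon))$ otherwise.

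## I. Introduction

Many decentralized learning methods keep their local models consistent by letting a few nearby nodes replace their variables with their mean. Pairwise gossip does this on an edge [3]. The asynchronous SGD of Zhang [1] does it on a node and all its neighbors, and treats the step as a random projection in the framework of Wang et al. [2]. For a $k$-regular graph on $N$ nodes, Lemma 1 of [1] bounds the linear regularity constant $\eta$ of these projections from below by

$$\gamma=(1-\sigma_2^2)\,\frac{k+1}{N},$$

where $\sigma_2$ is the second singular value of the averaging matrix.

Reference [1] also mentions tuning the selection probabilities and projecting in cyclic order. Tuning has little effect on lattices, where any fixed probabilities need $\Omega(\gamma^{-1}\log(1/\epsilon))$ steps. The effect of the order is harder to determine, because the projections do not commute.

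Earlier work shows that the order can matter, but it relies on one of two resources. The first is a richly connected network. Shi et al. [4] prove that pairwise averaging on the complete graph can finish exactly if and only if $N$ is a power of two. Their schedule uses a hypercube, of degree $\log_2N$, and Liu et al. [5] extend it to cliques. The second is a free choice of weights, which allows exact consensus on every connected graph [6]. On the negative side, Olshevsky and Tsitsiklis [7] prove a quadratic lower bound on a line for a fixed smooth update rule. Their model does not cover arbitrary schedules.

In this paper the weights are equal, the nodes keep no additional iterates, and only the order is free. The contributions are as follows.

- On ring lattices with $N\ge50(k+1)$, the rate $\gamma$ is optimal up to a constant among all orders. If the variable has at least two features, this includes orders that depend on the data.
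- For pairwise gossip on grids and tori with equal sides and fixed dimension $D\ge2$, we find the length of the shortest schedule up to constants, for every $\epsilon\le1/2$.
- For the neighborhood steps of [1], we give 7-regular graphs with exact consensus in $\Theta(1/\gamma)$ steps. On the eight-neighbor torus of side $3\cdot2^j$, the same order of steps gives accuracy $\exp(-N^{1/10})$.

We know of no earlier schedule of equal-weight steps that finishes exactly on large planar grids, or that beats the order $\gamma^{-1}\log(1/\epsilon)$ there.

## II. Problem Description

Let $V$ be the set of $N$ nodes of a connected graph. For $S\subseteq V$, let $\Pi_S$ replace the entries of $x\in\mathbb R^V$ in $S$ by their mean. This is an orthogonal projection. A *move* is

- $\Pi_{\{i\}\cup\mathcal N_i}$ in the **neighborhood model** of [1], where $\mathcal N_i$ is the set of neighbors of $i$;
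- $\Pi_{\{i,j\}}$ for an edge $ij$ in the **pairwise model**.

If each node holds several features, a move acts on each feature separately. The squared distance of such a state $\beta$ from consensus is $DF(\beta)=\|\beta-\Pi_V\beta\|^2$.

A *schedule* is a finite sequence of moves. If $M$ is their product, its *error* is the operator norm $\|M-\Pi_V\|$. We study

$$T(\epsilon)=\text{the least length of a schedule with error at most }\epsilon .$$

A schedule of error zero is *exact*. The same terms apply to averaging a subset $R$ by moves inside $R$.

With $x$ ranging over unit vectors of mean zero and $\Pi_S$ over moves, put

$$\eta=\min_x\max_S\|x-\Pi_Sx\|^2,\qquad \gamma=\min_x\operatorname*{mean}_S\|x-\Pi_Sx\|^2 .$$

In the neighborhood model on a $k$-regular graph with averaging matrix $A$, the matrices $I-\Pi_S$ sum to $(k+1)(I-A^2)$. So this $\gamma$ is the quantity in Section I.

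Uniform random selection gives $\mathbb E\,DF(\beta^T)\le(1-\gamma)^TDF(\beta^0)$. Summing over a basis of initial vectors yields

$$T(\epsilon)\le\lceil\gamma^{-1}\ln(N/\epsilon^2)\rceil. \tag{1}$$

For any fixed selection probabilities, the expected move has an eigenvalue at least $1-\eta$ on the vectors of mean zero. Independent selection therefore has $\mathbb E\,DF(\beta^T)\ge(1-\eta)^{2T}DF(\beta^0)$ for some nonconstant $\beta^0$.

Arbitrary schedules obey two weaker limits.

**Lemma 1.** *(a) For $0\le\epsilon<1$, we have $T(\epsilon)\ge\frac{1-\epsilon}{1+\epsilon}\,\eta^{-1}$.*

*(b) If every move averages $w$ nodes and $N$ has a prime factor not dividing $w$, then $T(\epsilon)\ge\log_w\frac1{N\epsilon}$ for $\epsilon>0$.*

**Remarks:** Neither part is new. Part (a) is a form of the quantum union bound [8], [9], and part (b) quantifies the divisibility argument of [4], [5]. These two bounds add, while the factors in (1) multiply. Our question is which form is correct.

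## III. Algorithm Design

### A. Problem Reformulation

We first work in the pairwise model on a box $R$ of the grid. Split $R$ into a left part $L$ and a right part. Suppose both parts can already be averaged exactly, so that $P=\Pi_L\Pi_{R\setminus L}$ is available.

After applying $P$, the only remaining disagreement is the jump between the two parts. It therefore suffices to find a schedule $W$ that equalizes their means for the single input $\mathbf 1_L$. By linearity, $PWP=\Pi_R$ then holds for every input.

### B. A Recursive Schedule

We find $W$ by making the left mean cross its target, stopping at the crossing, and correcting the remainder.

**Overshoot.** Let the left and right parts have volume fractions $\alpha$ and $\bar\alpha=1-\alpha$. Split $R$ also into a top and a bottom part, with fractions $\mu$ and $\bar\mu=1-\mu$. Write a vector that is constant on the four intersections as a $2\times2$ array. Starting from $\mathbf 1_L-\alpha$, average the indicated parts:

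$$
\begin{pmatrix}\bar\alpha&-\alpha\\ \bar\alpha&-\alpha\end{pmatrix}
\xrightarrow{\text{top}}
\begin{pmatrix}0&0\\ \bar\alpha&-\alpha\end{pmatrix}
\xrightarrow{\text{right}}
\begin{pmatrix}0&-\bar\mu\alpha\\ \bar\alpha&-\bar\mu\alpha\end{pmatrix}
$$

$$
\xrightarrow{\text{top, bottom}}
\alpha\bar\alpha\begin{pmatrix}-\bar\mu&-\bar\mu\\ \mu&\mu\end{pmatrix}
\xrightarrow{\text{right, bottom}}
\alpha\bar\alpha\begin{pmatrix}-\bar\mu&0\\ \alpha\mu&\alpha\mu\end{pmatrix}. \tag{2}
$$

After these six operations, the left mean is $-\mu\bar\mu\alpha\bar\alpha^2<0$. The sign change survives small constant errors in the operations, so it can be produced cheaply.

**Correction.** During the overshoot, a small square on the cut is left untouched. We then use it to move a prescribed amount across the cut. This requires a first, inefficient, exact schedule.

**Lemma 2.** *If $m$ is a power of two, the $m\times2m$ and $2m\times2m$ grids have exact schedules of length $(2m)^{O(1)}$.*

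**Lemma 3.** *Let $B=2^s$ for an integer $s\ge1$, and let $m$ be the least power of two with $m\ge2s+2$. Let a $2m\times2m$ grid $Z$ hold $1$ on its left half and $0$ on its right half. For every $z\in[0,\frac1{32}]\cap2^{-B}\mathbb Z$, some $O(B)$ moves inside $Z$ make the sum of its left half equal to $m^2-z$.*

Thus a square of side $O(\log B)$ can set $B$ binary digits at constant cost per digit. Combining it with the overshoot gives the main lemma.

**Lemma 4.** *For each $D\ge2$ there are $c_0>0$ and an integer $C_0\ge1$ with the following property. Let $R$ be a $D$-dimensional box with all sides in $[n/3,n]$. Let $L$ consist of its initial layers in one coordinate, with $\alpha=|L|/|R|\in[\frac14,\frac12]$. Let $B=2^s$ for an integer $1\le s\le c_0n$.*

*Then there is a schedule $W$ inside $R$, consisting of at most $K=C_0n^{D+2}$ overshoot moves and $O(B)$ correction moves, such that*

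$$\|PWP-\Pi_R\|\le2^{-B}.$$

*If $\alpha=\frac12$ and $B\ge K$, then $PWP=\Pi_R$.*

**Algorithm 1** (exact averaging of a square whose side is a power of two)

1. If the side is below a fixed constant, use Lemma 2 and stop.
2. Average the four quadrants recursively.
3. Apply the exact case of Lemma 4 in the top half and in the bottom half.
4. Average the four quadrants recursively.
5. Apply the exact case of Lemma 4 in the left half and in the right half.
6. Average the four quadrants recursively.

There are twelve recursive calls, while halving the side divides the cost of Lemma 4 by sixteen. The top level therefore dominates the total cost.

### C. Theoretical Results

The first theorem shows that the multiplicative form is correct in one dimension. A *ring lattice* of even degree $k$ joins each node of a ring to the $k/2$ nearest nodes on each side. Its neighborhood model is the case $w=k+1$ below. Pairwise gossip on the cycle is the case $w=2$.

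**Theorem 1 (Rings).** *Let $w\ge2$ and $N\ge50w$, and let the moves average $w$ consecutive nodes of a ring. Then $\gamma=\Theta(w^3/N^3)$. There is a nonconstant state $\beta^0$ with two features such that every sequence of $T$ moves gives*

$$DF(\beta^T)\ge\tfrac1{1728}\,e^{-C\gamma T}\,DF(\beta^0),$$

*where $C$ is an absolute constant. In particular, $T(\epsilon)=\Theta(\gamma^{-1}\log(1/\epsilon))$ for $0<\epsilon\le1/N$.*

On grids of higher dimension, the additive form is correct.

**Theorem 2 (Grids and Tori).** *Fix $D\ge2$. Consider the pairwise model on the $D$-dimensional grid or torus of side $n\ge3$. With constants depending only on $D$:*

*(a) If $n$ is a power of two, then $T(\epsilon)=\Theta(n^{D+2})$ for $0\le\epsilon\le\frac12$.*

*(b) Otherwise, $T(\epsilon)=\Theta(n^{D+2}+\log(1/\epsilon))$ for $0<\epsilon\le\frac12$.*

We now return to the moves of [1]. In the *eight-neighbor torus*, each node is adjacent to the eight lattice points around it, so a move averages a $3\times3$ square.

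**Theorem 3 (Neighborhood Averaging).** *In the neighborhood model, both of the following families have $\gamma,\eta=\Theta(N^{-2})$.*

*(a) For every even $n\ge4$, there is a 7-regular graph on $N=4n^2$ nodes with these properties. If $n$ is a power of two, then $T(\epsilon)=\Theta(N^2)$ for $0\le\epsilon\le\frac12$. Otherwise, $T(\epsilon)=\Theta(N^2+\log(1/\epsilon))$ for $0<\epsilon\le\frac12$.*

*(b) On the eight-neighbor torus of side $3n$, with $n$ a power of two,*

$$T(\epsilon)=O\big(N^2+N^{19/10}\log(1/\epsilon)\big)\qquad(0<\epsilon\le\tfrac12).$$

*In particular, $T(\epsilon)=\Theta(N^2)$ for $\exp(-N^{1/10})\le\epsilon\le\frac12$.*

The proofs are in the Appendix.

**Remarks:** (a) On all these graphs, $\eta=\Theta(\gamma)$, so the spectral bound on $\eta$ is tight up to a constant. What changes with the dimension is whether $\eta$ controls the cost of high accuracy.

(b) The overshoot resembles counter-current heat exchange; see [10] for related swaps by pairwise thermalization. Producing a number from its binary digits by repeated equal mixing is known in microfluidics [11]. In the continuum, Miller [12] constructed a parabolic equation with a nonzero solution that vanishes in finite time.

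(c) The square in Lemma 3 must grow with $B$. By Gollin et al. [13], the states reachable from a given state on a fixed finite graph lie in a countable compact set.

## IV. Discussions of Practical Implementations

### A. Node Selection

The schedules depend on the graph but not on the data, so they can be computed in advance. Nodes must follow the prescribed order. This gives up the uncoordinated selection of [1].

### B. Communication Overhead

The constants in our upper bounds are very large, and we make no claim of a practical speedup. An exact schedule implements the full projection onto the consensus set. We do not derive a new rate for SGD with interleaved gradient steps.

### C. Update Conflict

Moves on disjoint sets commute, so only the relative order of overlapping moves must be enforced. Our bounds count moves rather than parallel rounds.

## V. A Worked Example

The construction needs one finite computation: an exact schedule for the $2\times4$ grid. Name its nodes

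$$\begin{matrix}a&b&c&d\\ a'&b'&c'&d'\end{matrix}$$

A $2\times2$ square is averaged exactly by averaging its rows and then its columns. By Section III-A, it suffices to start with $1$ on the left square and $-1$ on the right square, and to bring the left sum to zero.

1. Average $b'c'$. Then average $a'b'$, $c'd'$, $b'c'$, and do this five times in all. The bottom row becomes $(\frac1{32},0,0,-\frac1{32})$.
2. Average $bb'$ and $cc'$.
3. Average $bc$. Then average $ab$, $cd$, $bc$, and do this five times in all.

The state is now

$$\begin{pmatrix}\frac1{32}&0&0&-\frac1{32}\\[2pt] \frac1{32}&\frac12&-\frac12&-\frac1{32}\end{pmatrix}.$$

Its central square is the second array of (2), with $\alpha=\mu=\frac12$. The remaining operations of (2) are the moves $cc'$, $bc$, $b'c'$, $cc'$, $b'c'$. They give $b=-\frac18$ and $b'=\frac1{16}$. The left sum is then

$$\tfrac1{32}+\tfrac1{32}-\tfrac18+\tfrac1{16}=0.$$

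## VI. Conclusion

The spectral quantity of [1] gives the best asymptotic rate of any order on ring lattices. On the higher-dimensional networks above, it determines the cost of constant accuracy, while much higher accuracy costs only a constant factor more. We have not determined the optimal schedule for neighborhood averaging on the four-neighbor torus, or whether the eight-neighbor torus admits exact schedules at large sizes.

## Appendix

We use three elementary facts about errors.

- **(F1)** Replacing factors of a product of contractions by other contractions changes the product by at most the sum of the individual changes. For factors acting on disjoint sets, the maximum suffices.
- **(F2)** Repeating a schedule of error $e$ a total of $r$ times gives error at most $e^r$, since $M^r-\Pi_V=(M-\Pi_V)^r$.
- **(F3)** If some moves cover a set and are connected through their overlaps, one pass through them has error below $1$ on that set. Indeed, a vector whose norm is preserved is fixed by every move, and hence is constant.

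### A. Proof of Lemma 1

(a) Let $x_0$ attain the minimum defining $\eta$. Write the iterates as $x_t=(I-Q_t)x_{t-1}$, where each $Q_t$ is an orthogonal projection. Put $r=\|x_T\|\le\epsilon$. Pythagoras' theorem gives $\sum_t\|Q_tx_{t-1}\|^2=1-r^2$. Therefore

$$1-r\le\langle x_0,x_0-x_T\rangle=\sum_t\langle Q_tx_0,Q_tx_{t-1}\rangle\le\sqrt{T\eta(1-r^2)}.$$

Hence $T\eta\ge\frac{1-r}{1+r}\ge\frac{1-\epsilon}{1+\epsilon}$.

(b) The entry $M_{11}$ lies in $w^{-T}\mathbb Z$, and $1/N$ does not. Thus $\epsilon\ge|M_{11}-1/N|\ge1/(Nw^T)$. ∎

### B. Proof of Lemma 2

The $1\times2$ grid takes one move. View a $2m\times4m$ grid as a $2\times4$ array of $m\times m$ blocks. By induction, any two adjacent blocks can be averaged exactly.

Do this along a perfect matching of the blocks, which makes the state constant on each block. Then simulate the schedule of Section V on the blocks. Each doubling of $m$ multiplies the length by a constant, so the length is polynomial.

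A square is averaged by averaging its top, bottom, left and right halves, in that order. ∎

### C. Proof of Lemma 3

Use Lemma 2 to perform the first four operations of (2) on $Z$. This takes $m^{O(1)}=O(B)$ moves. The top half now holds $\frac38$ and the bottom half holds $\frac58$, so the left sum is $m^2$.

From now on we use only the two middle rows. Call their vertical pairs *rungs*. A rung has *signal* $y$ if its upper and lower values are $\frac12-\frac y8$ and $\frac12+\frac y8$. All signals start at $1$. Two operations preserve the sum on every rung:

- *Erase* averages one rung and sets its signal to $0$.
- *Mix* averages two adjacent rungs along both rows and replaces their signals by their mean.

On each side, number the rungs $1,\dots,m$ outward from the cut. Suppose we prepare signal $p$ on left rung 1 and signal $q$ on right rung 1. Averaging their lower nodes then decreases the left sum by $(p-q)/16$.

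Put $\kappa=2s+1$ and choose

$$p=2^{-\kappa}\lceil2^{\kappa}\cdot16z\rceil,\qquad q=p-16z .$$

Then $0\le p\le\frac12$ and $0\le q<2^{-\kappa}$. So there are digits $p_i,q_i\in\{0,1\}$ with

$$p=\sum_{i=1}^{\kappa}p_i2^{-i},\qquad q=2^{-\kappa}\sum_{i=1}^{B}q_i2^{-i}.$$

*Preparing $p$.* On the left, erase rung $\kappa+1$ and every rung $i\le\kappa$ with $p_i=0$. These rungs exist because $\kappa+1\le m$. Mix $(\kappa+1,\kappa)$, then $(\kappa,\kappa-1)$, and so on down to $(2,1)$. Rung 1 now has signal $p$.

*Preparing $q$.* On the right, define $\mathrm{Run}(j)$ for $j\ge3$. It starts with zero signals on rungs $2,\dots,j-1$, ends with zero signals on rungs $2,\dots,j$, and touches no rung beyond $j$.

- $\mathrm{Run}(3)$: Mix $(3,2)$ and erase 3. Read the next digit from the list $q_B,\dots,q_1$, and erase 2 if that digit is zero. Then mix $(2,1)$ and erase 2.
- $\mathrm{Run}(j)$ for $j\ge4$: Mix $(j,j-1)$, mix $(j-1,j-2)$, erase $j-2$, and call $\mathrm{Run}(j-1)$. Then mix $(j,j-1)$, erase $j$, and call $\mathrm{Run}(j-1)$ again.

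If $\mathrm{Run}(j)$ starts with signal $v$ on rung $j$, both of its recursive calls start with signal $v/4$ on rung $j-1$.

Erase rungs $1,\dots,s+2$ and call $\mathrm{Run}(s+3)$, noting that $s+3\le m$. This makes $B$ calls to $\mathrm{Run}(3)$, each with signal $4^{-s}$ on rung 3. The call that reads $q_i$ changes the signal $y$ of rung 1 to $(y+2^{-\kappa}q_i)/2$. The final signal is therefore $q$.

The recursion tree has $2B-1$ vertices, and each uses a bounded number of moves. ∎

### D. Proof of Lemma 4

Let the first coordinate be the one defining $L$. Split the second coordinate into top and bottom, with $\mu\in[\frac12,\frac23]$. Place the square $Z$ of Lemma 3 in one slice spanned by these two coordinates, centered on both cuts. Since $m\le8s\le8c_0n$, a small $c_0$ ensures that $Z$ misses the four faces of $R$ perpendicular to these coordinates.

We design $W$ by following the input $\mathbf 1_L$. All values stay in $[0,1]$.

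*Step 1: an ideal sequence.* Averaging the top, left and right parts, in that order, multiplies $\mathbf 1_L-\alpha$ by $\bar\mu$. Do this five times, and then perform the six operations of (2).

Put $\theta=\bar\mu^5\in[3^{-5},2^{-5}]$. After operation 15, the values span an interval of length $\theta$, and the left mean is $\alpha+\theta\bar\alpha$. After operation 21, the left mean is $\alpha-\theta\mu\bar\mu\alpha\bar\alpha^2$. Both means differ from $\alpha$ by at least an absolute constant $c_1\in(0,\frac1{32}]$.

Set $\delta=c_1/100$. Decrease $c_0$ so that $|Z|\le\delta|S|$ for each of the four parts $S$ (left, right, top and bottom). This is possible because $|Z|\le256c_0^2n^2$ and $|S|\ge(n/3)^D/4$.

*Step 2: implementing it outside $Z$.* Each set $S\setminus Z$ induces a connected graph of diameter $O(n)$. To see this, walk from any of its nodes along the second coordinate, away from the horizontal cut. The walk reaches the top or bottom face without meeting $Z$. The part of that face in $S$ is a box disjoint from $Z$. If $S$ is the left or right part, its outer side face joins the top and bottom faces.

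Implement an operation on $S$ as follows. While the values on $S\setminus Z$ span more than $\delta$, average an edge of $S\setminus Z$ with the largest difference. This difference is $\Omega(\delta/n)$, so $\|x\|^2$ falls by $\Omega(\delta^2/n^2)$. Initially $\|x\|^2\le n^D$. All 21 operations together thus take at most $K=C_0n^{D+2}$ moves.

Each operation increases the maximum deviation from the ideal state, over nodes outside $Z$, by at most $2\delta$. The stopping rule contributes $\delta$. Omitting $Z$ changes the ideal mean on $S$ by at most $|Z|/|S|\le\delta$.

*Step 3: stopping at the crossing.* Track the quantity

$$f=\sum_{i\in L\setminus Z}x_i+m^2-\alpha|L| .$$

At the end of any operation, $\alpha+f/|L|$ differs from the ideal left mean by at most $42\delta+|Z|/|L|\le43\delta<c_1$. Hence $f>0$ after operation 15, and $f<0$ after operation 21.

From the end of operation 15 onward, the values outside $Z$ span at most $\frac1{32}+60\delta\le\frac1{16}$. Each later move therefore changes $f$ by at most $\frac1{32}$. Stop just before the first of these moves that would make $f$ negative. Then $0\le f<\frac1{32}$.

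*Step 4: correction.* The square $Z$ still holds its initial values. Round $f$ down to $z\in2^{-B}\mathbb Z$ and apply Lemma 3. The complete schedule $W$ satisfies

$$\langle\mathbf 1_L,W\mathbf 1_L\rangle-\alpha|L|=f-z\in[0,2^{-B}).$$

The range of $P$ is spanned by the constants and the unit vector $e=(\mathbf 1_L-\alpha)/\sqrt{\bar\alpha|L|}$. Since $W$ is doubly stochastic,

$$PWP-\Pi_R=\langle e,We\rangle\,ee^{\mathsf T}=\frac{f-z}{\bar\alpha|L|}\,ee^{\mathsf T}.$$

As $\bar\alpha|L|\ge1$, this has norm at most $2^{-B}$.

Finally, at most $K$ halvings occur before the stop. If $\alpha=\frac12$, then $f\in2^{-K}\mathbb Z$. For $B\ge K$ we therefore have $z=f$, and the error is zero. ∎

### E. Proof of Theorem 1

*The value of $\gamma$.* The mean of $I-\Pi_S$ over all moves is circulant, with eigenvalues

$$\frac wN\left(1-\frac{\sin^2(\pi jw/N)}{w^2\sin^2(\pi j/N)}\right),\qquad 1\le j<N,$$

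on the vectors of mean zero. Their minimum is $\Theta(w^3/N^3)$. The test vector $\cos(2\pi i/N)$ also gives $\eta=O(w^3/N^3)$.

*Step 1: differences move as a martingale.* Let $g(j)=x_{j+1}-x_j$. Averaging the nodes $a+1,\dots,a+w$ replaces the row vector $g$ by $g\Lambda_a$, where $\Lambda_a$ is the following Markov kernel. A particle at $a+j$, with $0<j<w$, jumps to $a$ with probability $1-j/w$ and to $a+w$ with probability $j/w$. Other particles stay in place. The jump has mean zero and length less than $w$.

Consider such a particle $X_t$ on $\mathbb Z$, with a fixed starting point and any fixed sequence of at most $\tau$ moves. We claim that its final standard deviation $\sigma$ satisfies

$$\sigma^3\le w^3\tau. \tag{3}$$

The function $F_t(i)=\Pr(X_t<i)$ evolves by the averaging moves themselves. Put $\Phi_t=\sum_iF_t(i)(1-F_t(i))$. For an independent copy $X'$, we have $\Phi_t=\frac12\mathbb E|X_t-X_t'|\le\sigma$. Move $t$ increases $\Phi$ by

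$$\Delta_t=\frac1w\sum_{i<i'}\big(F_{t-1}(i')-F_{t-1}(i)\big)^2,$$

where $i,i'$ range over the averaged nodes. It increases the variance by

$$\sum_{j=1}^{w-1}j(w-j)\Pr(X_{t-1}=a+j)=\sum_{i<i'}\big(F_{t-1}(i')-F_{t-1}(i)\big)\le\sqrt{w^3\Delta_t}.$$

Summing and applying Cauchy–Schwarz gives $\sigma^2\le\sqrt{w^3\tau\sigma}$. This proves (3).

*Step 2: survival in an interval.* Put $\ell=\lfloor N/8\rfloor\ge6w$ and $\tau=\lfloor(\ell/(6w))^3\rfloor\ge1$. Let $h(j)=\max(0,1-|j|/\ell)$. Kill the particle when it leaves $(-\ell,\ell)$. Let $Y_t=h(X_t)$ while it is alive, and $Y_t=0$ afterwards. We claim that

$$\mathbb E\,Y_t\ge h(X_0)/4\qquad(t\le\tau). \tag{4}$$

Let $\rho$ be the first time with $|X_\rho|<w$. Before $\rho$, no jump crosses zero. The function $h$ is convex on each half-line and vanishes where killing occurs. Hence $\mathbb E\,Y_{\rho\wedge t}\ge h(X_0)$.

Condition on the history up to a time $\rho\le t$ at which the particle is alive. By (3) and Kolmogorov's inequality, it moves a further distance $\ell/4$ by time $t$ with probability at most $16/36<1/2$. Otherwise it survives, with $h(X_t)\ge1/2$. The conditional expectation of $Y_t$ is thus at least $1/4\ge Y_\rho/4$. This proves (4).

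The bound holds for every starting point. Applying it to successive blocks of $\tau$ moves gives

$$\mathbb E\,Y_T\ge4^{-\lceil T/\tau\rceil}\qquad\text{when }X_0=0. \tag{5}$$

*Step 3: three particles.* On a ring, positive and negative differences can cancel. We control this with a determinant, following the idea of Karlin and McGregor [14].

Label the ring $0,\dots,N-1$. Every $3\times3$ minor of $\Lambda_a$, with increasing row and column indices, is nonnegative. Indeed, rotating the labels permutes each triple cyclically, which is an even permutation, so we may take $a=0$. The matrix $\Lambda_0$ is the direct sum of a block on $\{0,\dots,w\}$ and an identity. That block has only two nonzero columns, $(1-j/w)_j$ and $(j/w)_j$. Their entries and their $2\times2$ minors $(j'-j)/w$ are nonnegative, so all minors of $\Lambda_0$ are nonnegative.

For $r=1,2,3$, put $a_r=\ell+(r-1)\lfloor N/3\rfloor$ and $I_r=(a_r-\ell,a_r+\ell)$. Let $h_r(j)=h(j-a_r)$. Let $\Lambda$ be the product of the $T$ kernels, and define the $3\times3$ matrix

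$$H_{qr}=(\Lambda h_r)(a_q)\in[0,1].$$

Expand $\det H$ by multilinearity and the Cauchy–Binet formula. This gives a sum of nonnegative terms indexed by sequences of triples. Keep only the sequences in which every triple lies in $I_1\times I_2\times I_3$. The intervals are more than $w$ apart, so each retained one-step minor is the determinant of a diagonal matrix. The retained sum factors into three expectations of the form (5). Hence

$$\det H\ge64^{-\lceil T/\tau\rceil}. \tag{6}$$

*Step 4: distance from consensus.* For $q=1,2$, let $u_q$ be the indicator of the nodes $a_q+1,\dots,a_3$. Take $\beta^0=(u_1,u_2)$ and put $e_q=\|(M-\Pi_V)u_q\|$.

The difference vector of $Mu_q$ is $\Lambda(a_q,\cdot)-\Lambda(a_3,\cdot)$. Summation by parts and Cauchy–Schwarz give

$$|H_{qr}-H_{3r}|\le e_q\sqrt{2/\ell}.$$

Subtracting the third row of $H$ from the first two shows that

$$\det H\le\frac{12}{\ell}e_1e_2\le\frac6\ell\,DF(\beta^T).$$

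Since $DF(\beta^0)\le N/2$ and $\ell\ge N/9$, inequality (6) yields

$$DF(\beta^T)\ge\tfrac1{27}\,64^{-\lceil T/\tau\rceil}DF(\beta^0).$$

This is the stated bound, because $\tau=\Theta(1/\gamma)$. For $\epsilon\le1/N\le1/100$, it implies $T(\epsilon)=\Omega(\gamma^{-1}\log(1/\epsilon))$. Inequality (1) gives the matching upper bound. ∎

### F. Proof of Theorem 2

*Lower bounds.* Let $j_1$ be the first coordinate of a node. The vector $\cos(2\pi j_1/n)$ has mean zero, squared norm $n^D/2$, and edge differences at most $2\pi/n$. So $\eta=O(n^{-D-2})$ on both the grid and the torus. Lemma 1(a) gives $T(\epsilon)=\Omega(n^{D+2})$.

If $n$ is not a power of two, Lemma 1(b) also gives $T(\epsilon)\ge\log_2(1/\epsilon)-D\log_2n$. Together these prove the lower bounds. The torus contains the grid, so it suffices to prove the upper bounds on the grid.

*Upper bound in (a).* First let $D=2$. In Lemma 4, take $B$ to be the least power of two with $B\ge K$. Then $s=O(\log n)$, so $s\le c_0n$ for large $n$.

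Let $Q$ average the four quadrants. Let $W_1$ and $W_2$ be the products in steps 3 and 5 of Algorithm 1. Lemma 4 gives

$$QW_1Q=\Pi_{\rm top}\Pi_{\rm bottom},\qquad QW_2Q=\Pi_{\rm left}\Pi_{\rm right}.$$

Since $Q^2=Q$, the algorithm computes $QW_2QW_1Q=\Pi_V$. Its length satisfies

$$E(2n)\le12E(n)+O(n^4),$$

so $E(n)=O(n^4)$.

For $D>2$, average every two-dimensional slice in coordinates $(1,2)$, then every slice in coordinates $(2,3)$, and so on. This averages the whole grid in $(D-1)n^{D-2}E(n)=O(n^{D+2})$ moves.

*Upper bound in (b).* We show how to lengthen one side of a box. Let $R$ have all sides in $[n/3,n]$, one of them equal to $n_1$. Let $\ell\in[n_1/2,3n_1/4]$ be an integer. Let $R_1$ and $R_2$ be the first and last $\ell$ layers in that coordinate.

The set $L=R\setminus R_2$ lies in $R_1$ and has volume fraction in $[\frac14,\frac12]$. The output of $U=\Pi_{R_2}\Pi_{R_1}$ is constant on $L$ and on $R_2$, so $U=PU$. Take $W$ from Lemma 4, with $B$ the least power of two with $B\ge K$. Then

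$$\|U^{\mathsf T}WU-\Pi_R\|=\|U^{\mathsf T}(PWP-\Pi_R)U\|\le2^{-n^{D+2}}.$$

Suppose $R_1$ and $R_2$ have schedules of length $t$ and error $e$. By (F1), $R$ has a schedule of length $4t+O(n^{D+2})$ and error at most $4e+2^{-n^{D+2}}$.

For large $n$, the interval $[n/2,3n/4]$ contains an integer of the form $2^i$ or $3\cdot2^i$, because consecutive such numbers have ratio at most $3/2$. A side $3\cdot2^i$ is obtained by lengthening the side $2^{i+1}\ge n/3$. We can therefore start with a cube covered by (a) and reach the cube of side $n$ in at most $2D$ lengthenings.

The resulting schedule has length $O(n^{D+2})$. Its error is $O(2^{-n^{D+2}})$, which is at most $2^{-n^{D+2}/2}$ for large $n$. Repeating it and using (F2) gives $T(\epsilon)=O(n^{D+2}+\log(1/\epsilon))$. The finitely many smaller $n$ are covered by (F3) and (F2). ∎

### G. Proof of Theorem 3

*The graphs.* For (a), color the sites of the $n\times n$ torus as a checkerboard. Replace every site by a clique of four nodes, called a *cell*. Assign the four nodes of each black cell to its four neighboring white cells, one to each. Join each black node to all four nodes of its assigned white cell.

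Every node has degree $3+4=7$. A black node's move averages exactly two adjacent cells, and every adjacent pair of cells arises in this way.

For (b), partition the nodes into $3\times3$ squares, again called cells. They also form an $n\times n$ torus.

*The values of $\gamma$ and $\eta$.* Take the test vector of Appendix F, constant on each cell. It gives $\eta=O(n^{-4})$.

Conversely, each edge $ij$ satisfies $(x_i-x_j)^2\le2\|x-\Pi_{\{i\}\cup\mathcal N_i}x\|^2$. Degrees are bounded, and nodes in equal or adjacent cells are at bounded distance. Writing $\bar x_u$ for the mean on cell $u$, we obtain

$$\sum_S\|x-\Pi_Sx\|^2\ge c\Big(\sum_u\sum_{i\in u}(x_i-\bar x_u)^2+\sum_{u\sim v}(\bar x_u-\bar x_v)^2\Big)$$

for an absolute constant $c>0$. The torus Laplacian has spectral gap $\Omega(n^{-2})$. For $x$ of mean zero, the right side is therefore $\Omega(n^{-2})\|x\|^2$. Dividing by $N$ gives $\gamma=\Omega(n^{-4})$.

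Since $\gamma\le\eta$, both are $\Theta(N^{-2})$. All lower bounds in the theorem now follow from Lemma 1, with $w=8$ in case (a).

*Upper bound in (a).* Average pairs of cells along a perfect matching. The state becomes constant on cells. On such states, the moves of black nodes act exactly as pairwise moves on the torus. Theorem 2 with $D=2$ gives the result.

*Upper bound in (b).* Call the exact averaging of two adjacent cells a *cell move*. It is not a legal move, but the two cells contain four overlapping $3\times3$ squares. By (F3) and (F2), it can be approximated to error $2^{-B}$ by $O(B)$ legal moves.

The bound $\|PWP-\Pi_R\|\le2^{-B}$ of Lemma 4 holds for two-dimensional boxes of cells, with legal moves for the overshoot and cell moves for the correction. The proof changes in three places.

1. In Step 2, any two nodes of $S\setminus Z$ are linked by $O(n)$ overlapping $3\times3$ squares inside $S\setminus Z$. If the values span more than $\delta$, the values on one such square span $\Omega(\delta/n)$. Averaging it lowers $\|x\|^2$ by $\Omega(\delta^2/n^2)$.
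2. In Step 3, measure volumes in cells and divide sums over nodes by nine. A legal move has at most three nodes on one side of the cut. After operation 15, it therefore changes $f$ by at most $\frac39\cdot\frac1{16}<\frac1{32}$.
3. In Step 4, the untouched square $Z$ is constant on cells, so Lemma 3 applies with cell moves.

Let $n$ be large, and let $B=2^s$ be the power of two in $(n^{1/5}/2,\,n^{1/5}]$. Run Algorithm 1 on the cells, using this version of Lemma 4 and the same $B$ at every level. Stop the recursion at the least power of two $\ell_0\ge s/c_0$. There, use a perfect matching followed by the exact schedule of Theorem 2(a). This takes $O(\ell_0^4)=O(B)$ cell moves.

For a square of side $\ell\ge\ell_0$, let $E(\ell)$ count its legal moves, let $J(\ell)$ count its cell moves, and let $e(\ell)$ be its error. Counting the calls and using (F1) gives

$$E(2\ell)\le12E(\ell)+O(\ell^4),\qquad J(2\ell)\le12J(\ell)+O(B),\qquad e(2\ell)\le3e(\ell)+2\cdot2^{-B}.$$

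Since $\log_212<3.6$, we get $E(n)=O(n^4)$, $J(n)=O(Bn^{3.6})$ and $e(n)=O(n^22^{-B})$.

Now replace each cell move by its legal approximation. The total length is $O(n^4+B^2n^{3.6})=O(n^4)$. The error is $O(n^42^{-B})$, which is at most $2^{-B/2}$ for large $n$. Repeating this schedule $\lceil2\log_2(1/\epsilon)/B\rceil$ times gives

$$T(\epsilon)=O\big(n^4+n^{19/5}\log(1/\epsilon)\big).$$

As $N=9n^2$, this is the stated bound. Bounded $n$ is again covered by (F3) and (F2). ∎
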